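\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ES}{\mathbb{E}_{\mathcal{S}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\Rh}{\hat{R}_\psi}
\newcommand{\PT}{\mathcal{P}(\Theta)}

\begin{document}
\title{A Short Proof of the PAC-Bayes Bound for Generalized Rho-Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayes bound of \citet{KA26} for the $\tilde\rho$-posterior. The original proof combines Bernstein's inequality with mean and variance estimates imported from the theory of $\rho$-estimation. We replace all three by one pointwise inequality, obtained by evaluating a convex quadratic at the two ends of an interval. Jensen's and Markov's inequalities then finish the proof. The argument covers independent observations, arbitrary priors and every temperature, and it improves the constants. The oracle inequalities for the exact and variational posteriors follow from the same pointwise inequality.
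\end{abstract}
\tableofcontents

\section{Introduction and Motivation}

\subsection{Robust Posteriors Built from Tests}

An estimator based on the likelihood can be ruined by a perturbation of the data distribution that is tiny in Hellinger distance. A classical remedy, going back to \citet{LC73} and developed by \citet{Bi06}, is to compare candidate distributions through robust tests. The $\rho$-estimators of \citet{BBS17} and \citet{BB18} do this with a bounded function $\psi$ of the likelihood ratio, and score each parameter against its strongest competitor. The $\rho$-posterior of \citet{BB20} is the Bayesian version of this construction.

\citet{KA26} score a parameter by a softmax over its competitors instead, and call the resulting Gibbs measure the $\tilde\rho$-posterior. Their main result, their Theorem~1, is a PAC-Bayes bound on its Hellinger risk that holds under arbitrary misspecification. This is the theorem we reprove.

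\subsection{The Existing Proof: Two Moment Bounds and Bernstein's Inequality}

The only proof of that theorem known to us is the original one. It centers the empirical contrast, applies Bernstein's inequality, and changes measure on the product of two parameter spaces. The mean and the variance are then converted into Hellinger distances by the estimates
\begin{equation}\label{eq:BB}
\begin{aligned}
\int \psi(q/p)\,p_\star\,d\mu&\ge a_1\Hel^2(p_\star,p)-a_0\Hel^2(p_\star,q),\\
\int \psi^2(q/p)\,p_\star\,d\mu&\le a_2^2\big(\Hel^2(p_\star,p)+\Hel^2(p_\star,q)\big),
\end{aligned}
\end{equation}
valid for densities $p_\star,p,q$ with $a_0=4$, $a_1=3/8$ and $a_2^2=3\sqrt2$. These estimates are the source of the robustness. They are quoted from Proposition~3 of \citet{BB18}, so a complete proof must also include the relevant computations from Appendix~D.4 of that paper. \citet{Ba24} relies on the same proposition to treat the Hellinger loss for a related posterior.

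\subsection{Related Techniques}

Several ideas used below come from earlier work. Writing the mean of a robust test statistic as a difference of Hellinger affinities plus a quadratic remainder is a device of \citet[Section~2]{Ba11}. Moment bounds of the form~\eqref{eq:BB} for the present $\psi$ also appear in \citet{Sa21}, and \citet{MBS25} study a closely related test built on the Hellinger midpoint.

The passage from an exponential moment to a PAC-Bayes bound is standard \citep{Ca07,Al24}, and we share it with the original proof. \citet[Sections~3 and~4.2]{AC11} already analyze a Gibbs posterior built on a softmax over competitors by means of uncentered Laplace transforms, and our probabilistic steps follow their approach. \citet{BR26} likewise work with Laplace transforms at fixed parameters, and they use the same second-order bound on the exponential as we do.

\subsection*{Our Contributions}

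Our contribution is a direct proof of the exponential moment bound (Lemma~\ref{lem:laplace}), which makes both~\eqref{eq:BB} and Bernstein's inequality unnecessary. It rests on the observation that, at every point,
\[
\sqrt{p_\star}\;\psi(q/p)\quad\text{lies between}\quad \sqrt{p_\star}-\sqrt{p}\quad\text{and}\quad\sqrt{q}-\sqrt{p_\star}.
\]
Apart from a difference of affinities, the first- and second-order terms of the exponential together form a convex quadratic in this quantity. It is therefore enough to check the two endpoints. The population contrast and its variance never enter, and no triangle inequality for the Hellinger distance is needed.

The whole proof of Theorem~\ref{thm:main} takes about a page and invokes only Jensen's inequality, Markov's inequality and Tonelli's theorem. The theorem contains the bound of \citet{KA26} for every $\lambda>0$ (Corollary~\ref{cor:KA}). Their exact and variational oracle inequalities are consequences of the same lemma (Theorem~\ref{thm:oracle}).

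\subsection*{Organization}

The statements are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. The proof of the main theorem occupies Appendices~\ref{sec:prelim} and~\ref{sec:proof-main}. Appendix~\ref{sec:proof-oracle} concerns only the oracle inequalities.

\subsection*{Setup and Notation}

We work in the setting of \citet{KA26}. Let $(\mathcal X,\mathcal A,\mu)$ be a $\sigma$-finite measure space, $\Theta$ a measurable space, and $\PT$ the set of probability measures on $\Theta$. We write $\KL$ for the Kullback--Leibler divergence and $c_+=\max(c,0)$.

\begin{asm}[Data and model]
The sample $\mathcal S=(X_1,\dots,X_n)$ has independent coordinates, and $X_i$ has density $p_\star^i$ with respect to $\mu$. Each $\theta\in\Theta$ specifies probability densities $p_\theta^1,\dots,p_\theta^n$ with respect to $\mu$, jointly measurable in the parameter and the observation.
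\end{asm}

\paragraph{Hellinger loss.}
For probability densities $p,q$, and for $\theta\in\Theta$, set
\[
\Hel^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu=1-\int\sqrt{pq}\,d\mu,
\qquad
h(\theta):=\frac1n\sum_{i=1}^n\Hel^2(p_\star^i,p_\theta^i).
\]
Thus $h(\theta)\in[0,1]$ is the quantity written $\Hel_n^2(P_\star^{(n)},P_\theta^{(n)})$ by \citet{KA26}.

\paragraph{Contrast and softmax.}
Let $\psi(r):=(\sqrt r-1)/(\sqrt r+1)$ for $r\ge0$ and $\psi(+\infty):=1$. In ratios of densities, $0/0=1$ and $c/0=+\infty$ for $c>0$. For a temperature $\lambda>0$ and a competitor prior $\pi'\in\PT$, put
\[
\Rh(\theta,\theta'):=\frac1n\sum_{i=1}^n\psi\!\left(\frac{p^i_{\theta'}(X_i)}{p^i_\theta(X_i)}\right),
\qquad
\Lambda_\lambda(\theta;\pi'):=\frac1\lambda\log\E_{\theta'\sim\pi'}\big[e^{\lambda\Rh(\theta,\theta')}\big].
\]
Both take values in $[-1,1]$, and $\Rh(\theta,\theta')=-\Rh(\theta',\theta)$. We abbreviate $\Lambda_\lambda(\cdot\,;\pi')$ to $\Lambda$ and $\int f\,d\rho$ to $\E_\rho[f]$.

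\paragraph{Constants.}
Throughout,
\begin{equation}\label{eq:constants}
t:=\frac\lambda n,\qquad
\gamma:=\frac{2(e^t-1-t)}{t}>0,\qquad
a:=\frac38-(\gamma-1)_+,\qquad
b:=\frac72+\gamma .
\end{equation}

\section{Main Results}\label{sec:main}

We first state the bound with the constants that the proof produces.

\begin{thm}[PAC-Bayes bound]\label{thm:main}
Let $\delta\in(0,1)$, $\lambda>0$ and $\pi,\pi'\in\PT$. With probability at least $1-\delta$, simultaneously for all $\rho\in\PT$,
\begin{equation}\label{eq:main}
a\,\E_\rho[h]\le \E_\rho[\Lambda]+\frac{\KL(\rho\Vert\pi)}{\lambda}
+\inf_{\rho'\in\PT}\left\{b\,\E_{\rho'}[h]+\frac{\KL(\rho'\Vert\pi')}{\lambda}\right\}
+\frac{\log(1/\delta)}{\lambda}.
\end{equation}
\end{thm}

Weakening the constants gives the original statement.

\begin{cor}[Theorem~1 of \citealp{KA26}]\label{cor:KA}
Let $a_0=4$, $a_1=3/8$, $a_2^2=3\sqrt2$ and $\beta_{n,\lambda}=g(2\lambda/n)\lambda/n$, where $g(r)=(e^r-1-r)/r^2$. In the setting of Theorem~\ref{thm:main}, let $\hat\rho_\lambda$ minimize $\E_\rho[\Lambda]+\KL(\rho\Vert\pi)/\lambda$ over $\PT$. With probability at least $1-\delta$,
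\begin{align*}
(a_1-\beta_{n,\lambda}a_2^2)\,\E_{\hat\rho_\lambda}[h]
&\le\inf_{\rho\in\PT}\left\{\E_\rho[\Lambda]+\frac{\KL(\rho\Vert\pi)}{\lambda}\right\}\\
&\quad+\inf_{\rho'\in\PT}\left\{(a_0+\beta_{n,\lambda}a_2^2)\,\E_{\rho'}[h]+\frac{2\,\KL(\rho'\Vert\pi')}{\lambda}\right\}
+\frac{\log(1/\delta)}{\lambda}.
\end{align*}
\end{cor}

\begin{proof}
The function $g(r)=\sum_{k\ge0}r^k/(k+2)!$ increases on $(0,\infty)$, so $\gamma=2tg(t)\le2tg(2t)\le\beta_{n,\lambda}a_2^2$. Hence $a\ge a_1-\beta_{n,\lambda}a_2^2$ and $b\le a_0+\beta_{n,\lambda}a_2^2$. Take $\rho=\hat\rho_\lambda$ in~\eqref{eq:main}, and use $h\ge0$ and $\KL\ge0$.
\end{proof}

\begin{rem}[Range of temperatures]
The constant $\gamma$ increases with $t$ and is below $0.98$ at $t=3/4$. Thus $a=3/8$ and $b\le9/2$ for all $\lambda\le3n/4$. The coefficient $a_1-\beta_{n,\lambda}a_2^2$ is already negative for $\lambda\ge0.16\,n$. In particular, Theorem~\ref{thm:main} gives an upper bound on the risk at the temperature $\lambda=n/2$ used in the experiments of \citet{KA26}, whereas Corollary~\ref{cor:KA} does not.
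\end{rem}

\subsection{Oracle Inequalities and Variational Approximation}

Fix nonempty families $\mathcal F,\mathcal F'\subset\PT$. Consider a data-dependent criterion $L:\mathcal F\to\mathbb R$ such that
\begin{equation}\label{eq:sandwich}
\E_{\rho\otimes\rho'}[\Rh]-\frac{\KL(\rho'\Vert\pi')}{\lambda}\le L(\rho)\le\E_\rho[\Lambda]
\qquad\text{for all }\rho\in\mathcal F,\ \rho'\in\mathcal F'.
\end{equation}
By~\eqref{eq:change} below, this covers the three criteria of \citet{KA26}. The exact one is $\E_\rho[\Lambda]$. The joint, or saddle-point, criterion is the supremum over $\rho'\in\mathcal F'$ of the left side of~\eqref{eq:sandwich}. The pointwise variational criterion takes that supremum for each $\theta$ before averaging over $\rho$.

\begin{thm}[Oracle inequality]\label{thm:oracle}
Let $\delta\in(0,1)$ and $0<\lambda\le3n/4$. Let $\tilde\rho$ minimize $L(\rho)+\KL(\rho\Vert\pi)/\lambda$ over $\mathcal F$ and depend measurably on $\mathcal S$. With probability at least $1-\delta$,
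\[
\frac38\,\E_{\tilde\rho}[h]\le
\inf_{\rho\in\mathcal F}\left\{b\,\E_\rho[h]+\frac{\KL(\rho\Vert\pi)}{\lambda}\right\}
+\inf_{\rho'\in\mathcal F'}\left\{b\,\E_{\rho'}[h]+\frac{\KL(\rho'\Vert\pi')}{\lambda}\right\}
+\frac{2\log(1/\delta)}{\lambda}.
\]
\end{thm}

\begin{rem}[Explicit constants]
Take $\pi'=\pi$, $\mathcal F'=\mathcal F$ and $\lambda=n/8$. Then $b<11/3$, so with probability at least $1-\delta$,
\[
\frac38\,\E_{\tilde\rho}[h]\le\inf_{\rho\in\mathcal F}\left\{\frac{22}{3}\,\E_\rho[h]+\frac{16\,\KL(\rho\Vert\pi)}{n}\right\}+\frac{16\log(1/\delta)}{n}.
\]
This implies Theorems~2 and~4 of \citet{KA26}, in which the four constants are $1/12$, $26/3$, $32$ and $16$, and the probability is $1-2\delta$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The PAC-Bayes bound for the $\tilde\rho$-posterior comes down to one algebraic property of $\psi$: multiplied by $\sqrt{p_\star}$, the contrast is a convex combination of the two differences whose squares define the Hellinger losses. This property controls the exponential moment directly, and the rest is a change of measure. We chose the constants to keep the computation short and do not claim that they are optimal.

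\appendix
\section{Proofs}

\subsection{Technical Preliminaries}\label{sec:prelim}

\begin{lem}[Exponential moment of the contrast]\label{lem:laplace}
Let $t>0$, and let $\gamma,a,b$ be as in~\eqref{eq:constants}. For all probability densities $p_\star,p,q$,
\[
\int e^{-t\psi(q/p)}\,p_\star\,d\mu\le1-ta\,\Hel^2(p_\star,p)+tb\,\Hel^2(p_\star,q).
\]
\end{lem}

\begin{proof}
Work pointwise, with
\[
s=\sqrt{p_\star},\qquad x=s-\sqrt p,\qquad y=\sqrt q-s,\qquad z=\psi(q/p),\qquad w=sz.
\]
The definition of $\psi$ gives $z(\sqrt p+\sqrt q)=\sqrt q-\sqrt p$, including where $p$ or $q$ vanishes. This reads $z(2s-x+y)=x+y$, that is,
\begin{equation}\label{eq:between}
w=\frac{x+y}{2}+z\,\frac{x-y}{2}.
\end{equation}
Since $|z|\le1$, the number $w$ lies between $x$ and $y$.

As $|z|^k\le z^2$ for $k\ge2$, the exponential series gives $e^{-tz}-1\le-tz+t\gamma z^2/2$. Multiplying~\eqref{eq:between} by $2s$ gives $2s^2z=s(x+y)+w(x-y)$. Together,
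\[
\frac2t\,s^2(e^{-tz}-1)\le-s(x+y)+\big[\gamma w^2-w(x-y)\big].
\]
The bracket is convex in $w$, so it is at most the larger of its values at $w=x$ and $w=y$. These are $(\gamma-1)x^2+xy$ and $(\gamma+1)y^2-xy$. Using $|xy|\le x^2/8+2y^2$, we obtain
\begin{equation}\label{eq:pointwise}
\frac2t\,s^2(e^{-tz}-1)\le-s(x+y)+\Big(\frac18+(\gamma-1)_+\Big)x^2+(3+\gamma)\,y^2 .
\end{equation}

Now integrate. With $H_p=\Hel^2(p_\star,p)$ and $H_q=\Hel^2(p_\star,q)$,
\[
\int s^2\,d\mu=1,\qquad\int s(x+y)\,d\mu=H_p-H_q,\qquad\int x^2\,d\mu=2H_p,\qquad\int y^2\,d\mu=2H_q.
\]
The right side of~\eqref{eq:pointwise} therefore integrates to $-2aH_p+2bH_q$, which proves the claim.
\end{proof}

We also need the easy half of the Donsker--Varadhan formula: for bounded measurable $f$ and $\rho,\pi\in\PT$,
\begin{equation}\label{eq:change}
\E_\rho[f]-\KL(\rho\Vert\pi)\le\log\E_\pi[e^f].
\end{equation}
This is trivial if the divergence is infinite. Otherwise, with $m=d\rho/d\pi$, the left side is $\E_\rho[\log(e^f/m)]$, which by Jensen's inequality is at most $\log\int_{\{m>0\}}e^f\,d\pi$.

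\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Set
\[
D(\theta,\theta'):=\lambda\big(a\,h(\theta)-b\,h(\theta')-\Rh(\theta,\theta')\big).
\]
Apply Lemma~\ref{lem:laplace} to each triple $(p_\star^i,p_\theta^i,p_{\theta'}^i)$, use $1+r\le e^r$, and multiply over $i$. By independence,
\begin{equation}\label{eq:moment}
\ES\big[e^{D(\theta,\theta')}\big]\le1\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}

Fix a nonrandom $\rho'$ for which $K(\rho'):=\lambda b\,\E_{\rho'}[h]+\KL(\rho'\Vert\pi')$ is finite. Inequality~\eqref{eq:change}, applied to $\lambda\Rh(\theta,\cdot)$, $\rho'$ and $\pi'$, gives
\[
f(\theta):=\lambda\big(a\,h(\theta)-\Lambda(\theta)\big)\le K(\rho')+\E_{\theta'\sim\rho'}[D(\theta,\theta')].
\]
By Jensen's inequality, Tonelli's theorem and~\eqref{eq:moment},
\[
\ES\,\E_\pi[e^f]\le e^{K(\rho')}\,\E_{\pi\otimes\rho'}\,\ES[e^D]\le e^{K(\rho')}.
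\]
The left side does not depend on $\rho'$, so we may take the infimum over $\rho'$ on the right. Markov's inequality then shows that, with probability at least $1-\delta$,
\[
\log\E_\pi[e^f]\le\inf_{\rho'\in\PT}K(\rho')+\log(1/\delta).
\]
By~\eqref{eq:change}, the left side is at least $\E_\rho[f]-\KL(\rho\Vert\pi)$ for every $\rho$. Dividing by $\lambda$ yields~\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-oracle}

Here $a=3/8$. Fix nonrandom $\rho\in\mathcal F$ and $\rho'\in\mathcal F'$ such that
\[
C:=\lambda b\,\big(\E_\rho[h]+\E_{\rho'}[h]\big)+\KL(\rho\Vert\pi)+\KL(\rho'\Vert\pi')
\]
is finite. If there is no such pair, there is nothing to prove. Define
\[
U:=\log\E_{\theta\sim\pi}\exp\big(\E_{\theta'\sim\rho'}[D(\theta,\theta')]\big),
\qquad
V:=\lambda\,\E_\rho[\Lambda-bh].
\]
Jensen's inequality and~\eqref{eq:moment} give $\ES[e^U]\le1$. Since $\Rh$ is antisymmetric and $ah\ge0$, they also give
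\[
\ES[e^V]\le\E_{(\theta,\theta')\sim\rho\otimes\pi'}\,\ES\big[e^{\lambda(\Rh(\theta,\theta')-bh(\theta))}\big]
\le\E_{(\theta,\theta')\sim\rho\otimes\pi'}\,\ES\big[e^{D(\theta',\theta)}\big]\le1.
\]
Next,
\begin{align*}
\lambda a\,\E_{\tilde\rho}[h]
&\le U+\lambda b\,\E_{\rho'}[h]+\lambda\,\E_{\tilde\rho\otimes\rho'}[\Rh]+\KL(\tilde\rho\Vert\pi)
&&\text{by~\eqref{eq:change}}\\
&\le U+\lambda b\,\E_{\rho'}[h]+\KL(\rho'\Vert\pi')+\lambda L(\tilde\rho)+\KL(\tilde\rho\Vert\pi)
&&\text{by~\eqref{eq:sandwich}}\\
&\le U+\lambda b\,\E_{\rho'}[h]+\KL(\rho'\Vert\pi')+\lambda L(\rho)+\KL(\rho\Vert\pi)
&&\text{by minimality}\\
&\le U+V+C
&&\text{by~\eqref{eq:sandwich}.}
\end{align*}
As $e^{(U+V)/2}\le(e^U+e^V)/2$, it follows that
\[
\ES\exp\Big(\frac{\lambda a}{2}\,\E_{\tilde\rho}[h]\Big)\le e^{C/2}.
\]
Taking the infimum over $(\rho,\rho')$ and applying Markov's inequality proves the theorem. \qed

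\end{document}
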